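# Implicit discretization with a nominal prediction halves the accuracy orders of PID-like sliding-mode control

Claude

*Autonomous unpublished manuscript*

**Abstract.** The usual implicit implementation of a sliding-mode controller evaluates the feedback at a state predicted without the disturbance. This scheme is studied for a chain of $n\ge2$ integrators and a family of homogeneous integral controllers containing the PID-like and continuous twisting algorithms. With sampling time $T$ and load $d$, it has an equilibrium with output offset $T^nd$. For large $|d|/T$, however, its worst-case ultimate output error is proved to be of the exact order $(T|d|)^{(n+1)/2}$. This holds for all gains with which the continuous loop tolerates a positive disturbance slope. For stabilizing PID-like gains with $k_1^3<54k_3^2$ and large $|d|/T$, a constant load suffices: the loop started at rest oscillates forever, with output amplitude of order $(T|d|)^{3/2}$ and input amplitude of order $(T|d|)^{1/2}$.

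## 1. Introduction

A homogeneous state feedback combined with the integral of a relay can reject Lipschitz disturbances by a continuous input. Examples are the continuous twisting algorithm (Torres-González et al., 2017), the PID-like controller (Pérez-Ventura et al., 2021) and the arbitrary-order design of Mercado-Uribe and Moreno (2020). For relative degree $n$, explicit discretization of such a controller gives the output accuracy $O(T^{n+1})$ (Levant, 2005), usually with chattering.

The implicit method of Acary and Brogliato (2010) suppresses chattering by evaluating the controller at a one-step prediction. When the nominal plant supplies this prediction, a constant load $d$ leaves an offset. For relative degree one, Seeber and Andritsch (2025) found the offset $Td$ in the implicit super-twisting controller of Brogliato et al. (2020). For relative degree two, Zapf et al. (2026a) found the offset $T^2d$ in the implicit PID-like controller of Zapf et al. (2025), proved a lower bound of this order, and designed a proper discretization without offset. Their simulations of the earlier scheme approach the offset equilibrium without chattering, but its attractivity is left unexamined.

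These results suggest that the nominal prediction costs one order of accuracy, in the form of a static error. This paper asks whether that is the whole cost. It is not: the scheme loses half of every accuracy order.

- For every $n\ge2$ and all robustly stabilizing gains of the family below, the worst-case orders $(n+1,\dots,1)$ become exactly $((n+1)/2,\dots,1/2)$ as $T\to0$ (Theorem 1).
- For stabilizing PID-like gains with $k_1^3<54k_3^2$, any nonzero constant load produces a permanent oscillation of this size from rest, once $T$ is small (Theorem 2). Both gain designs of Zapf et al. (2026a) are covered.

Losing one order and losing half the order coincide for $n=1$, so the super-twisting case does not reveal the difference.

The cause is a bias $Td$ in the predicted last state. It moves the damping term from the origin, where its slope is infinite, to a point where the slope is finite. Small motions are then almost undamped. The local effect resembles the classical instability of relay loops of relative degree at least three (Anosov, 1959). Here the sampled equilibrium can nevertheless be locally stable, so a global argument is needed to keep solutions away from it. Seeber (2024) found chattering in implicit differentiators, but that chattering occurs within the discrete sliding mode and at the sampling rate. The oscillation found here is larger than the sliding-mode scale by a factor that diverges as $T\to0$.

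Section 2 describes the sampled loop, and Section 3 states the results. Section 4 derives a continuous limit and the upper bound. Sections 5 and 6 prove the two theorems. Section 7 discusses the role of the prediction, and Section 8 concludes.

*Notation.* For $p>0$, $\lfloor z\rceil^p=|z|^p\operatorname{sgn}z$, and $\lfloor z\rceil^0$ is the set-valued sign with $\lfloor0\rceil^0=[-1,1]$. The weights are $r_i=n+2-i$. For $\xi\in\mathbb R^{n+1}$, $\|\xi\|=\max_i|\xi_i|^{1/r_i}$, whereas $|\xi|$ is the Euclidean norm. The last unit vector of $\mathbb R^n$ is $e_n$.

## 2. Motivation and problem statement

For $n\ge2$, the plant is
$$\dot x_i=x_{i+1}\quad(i<n),\qquad \dot x_n=u+\phi,\qquad |\phi(t)-\phi(t')|\le\Delta|t-t'|. \tag{1}$$
The state is measured exactly at $t_k=kT$, and $u=u_k$ on $[t_k,t_{k+1})$. We write $x_{n+1}=u+\phi$ for the compensation error and $x_{i,k}=x_i(t_k)$.

### 2.1 The controllers and their implicit step

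The continuous controller is $u=-U(x)+v$, $\dot v\in-I(x)$, with
$$U(x)=\Big\lfloor\sum_{i=1}^nk_i\lfloor x_i\rceil^{\alpha/r_i}\Big\rceil^{1/\alpha},\qquad I(x)=\sum_{i=1}^n\ell_i\lfloor x_i\rceil^0, \tag{2}$$
where $\alpha,k_i,\ell_1>0$ and $\ell_2,\dots,\ell_n\ge0$. The case $n=2$, $\alpha=1$ is the continuous twisting algorithm. If also $\ell_2=0$, it is the *PID-like controller*, and we write $k_3=\ell_1$. The case $\alpha=n+1$ is of the type designed for arbitrary $n$ by Mercado-Uribe and Moreno (2020).

With $w=v+\phi$ and $\xi=(x,w)$, the continuous loop is
$$\dot x_i=x_{i+1}\ \ (i<n),\qquad\dot x_n=w-U(x),\qquad\dot w\in-I(x)+[-\Delta,\Delta]. \tag{3}$$

**Assumption (S).** Every solution of (3) tends to zero.

This assumption implies
$$\ell_1>\Delta+\ell_2+\dots+\ell_n, \tag{4}$$
since otherwise $x=(1,0,\dots,0)$, $w=U(x)$ would be an equilibrium of (3).

The implicit implementation with nominal prediction is
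$$\begin{gathered}X_{n,k}=x_{n,k}+Tu_k,\qquad X_{i,k}=x_{i,k}+TX_{i+1,k}\quad(i<n),\\ v_{k+1}\in v_k-TI(X_k),\qquad u_k=-U(X_k)+v_{k+1}.\end{gathered} \tag{5}$$
It has a unique solution, because $u_k\mapsto u_k+U(X_k)+TI(X_k)$ is strictly increasing, has its jumps filled, and is unbounded in both directions. For the PID-like controller, (5) is the scheme of Zapf et al. (2025).

We interpolate $v_k$ linearly, so that $\xi(t)$ is defined for all $t$, and call the result a *sampled solution*. The loop is odd, so only positive loads need be considered.

### 2.2 The offset equilibrium

For $\phi=d>0$, the values $x=(T^nd,0,\dots,0)$ and $u=-d$ give $X_1=0$. By (4), they form an equilibrium with $v=U(X)-d$.

For the PID-like controller, center the state at this equilibrium:
$$\zeta=(z,y,\omega)=\big(x_1-T^2d,\ x_2,\ v+d+k_2\sqrt{Td}\big).$$
Put $b=Td$, $a_k=u_k+d$ and
$$g_b(y)=k_2\big(\lfloor y-b\rceil^{1/2}+\sqrt b\big).$$
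Then $\dot z=y$ and $\dot y=a_k$ on $[t_k,t_{k+1})$, and (5) becomes
$$\begin{gathered}X_{1,k}=z_k+Ty_k+T^2a_k,\qquad\omega_{k+1}\in\omega_k-Tk_3\lfloor X_{1,k}\rceil^0,\\ a_k+k_1\lfloor X_{1,k}\rceil^{1/3}+g_b(y_k+Ta_k)=\omega_{k+1}.\end{gathered} \tag{6}$$
The function $g_b$ is nondecreasing, and $|g_b(y)|\le k_2\sqrt{2|y|}$. With $g_\infty=0$, it is jointly continuous in $(b,y)\in[0,\infty]\times\mathbb R$.

Near $\zeta=0$, (6) is solved by $X_{1,k}=0$, because the resulting change of $\omega$ is smaller than $Tk_3$. Then
$$z_{k+1}=(z_k+Ty_k)/2,\qquad Ty_{k+1}=-z_k,\qquad \omega_{k+1}=a_k+g_b(y_{k+1}).$$
The first two equations have eigenvalues of modulus $1/\sqrt2$. The equilibrium is therefore locally asymptotically stable, and local analysis predicts the error $T^2d$.

## 3. Main results

All constants in this section depend only on $n$, $\alpha$, the gains and $\Delta$. The upper bound is a version of the robustness estimate of Levant (2005), with the prediction error in the role of noise.

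**Proposition 1 (Upper bound).** *Under (S), there is $C$ with the following property. If $|\phi|\le D$ and $\lambda=\max\{T,\sqrt{TD}\}$, then every sampled solution satisfies $\|\xi(t)\|\le C\lambda$ and $|x_{n+1}(t)|\le C\lambda$ from some time on.*

The prediction error is almost constant, unlike worst-case noise. Nevertheless, this bound is attained in every component.

**Theorem 1 (Halved accuracy orders).** *Let $n\ge2$, and let (S) hold with $\Delta>0$. There are $c,\rho>0$ with the following property. Suppose that*
$$d\ge\rho T,\qquad\lambda=\sqrt{Td},\qquad\|(x(0),v_0+d)\|\ge\rho\lambda .$$
*Then there is a disturbance as in (1), with $\phi(0)=d$ and $|\phi(t)-d|\le\rho\lambda$ for all $t$, such that*
$$c\,\lambda^{r_i}\le\limsup_{k\to\infty}|x_{i,k}|\le c^{-1}\lambda^{r_i},\qquad i=1,\dots,n+1 .$$

Take $d=D/2$ with $D/T$ large. Together with Proposition 1, the theorem shows that the worst ultimate error in $x_i$, over all initial states and all disturbances with $|\phi|\le D$, lies between two constant multiples of $(TD)^{r_i/2}$. For the output, it exceeds the offset by a factor of order $(D/T)^{(n-1)/2}$.

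In the next theorem, the disturbance does not vary at all.

**Theorem 2 (Oscillation under a constant load).** *Consider the PID-like controller. Let (S) hold with $\Delta=0$, and let*
$$k_1^3<54\,k_3^2. \tag{7}$$
*There are $c,\rho>0$ with the following property. Suppose that $\phi\equiv d\ge\rho T$, $z(0)y(0)\ge0$ and $\|\zeta(0)\|\ge\rho T$. Then, in every sufficiently late time interval of length $\rho\sqrt{Td}$, each of the sequences*
$$\frac{x_{1,k}}{(Td)^{3/2}},\qquad\frac{x_{2,k}}{Td},\qquad\frac{u_k+d}{(Td)^{1/2}}$$
*takes a value above $c$ and a value below $-c$, and stays within $[-1/c,1/c]$.*

The start at rest, $x(0)=0$ and $v_0=0$, satisfies the hypotheses whenever $d\ge\rho T$. So does a displacement of the output from the equilibrium by only $\rho^3T^3$.

Designs A and B of Zapf et al. (2026a) have the gains $(2.7,5.345,1.1)$ and $(5,10,2)$. Their ratios $k_1^3/k_3^2$ are about $16.3$ and $31.3$, and the gain scaling used there leaves these ratios unchanged. That paper certifies (S) for both designs with $\Delta=k_3/2$ (see its Appendix B.4). Both theorems therefore apply to the scheme (5) with either design. They do not concern the proper discretization proposed there.

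## 4. Continuous limit and upper bound

*Rescaling by $\mu>0$ at $t_k$* replaces $\xi_i(t)$ by $\mu^{-r_i}\xi_i(t_k+\mu t)$ and $\phi(t)$ by $\mu^{-1}\phi(t_k+\mu t)$. By homogeneity, the result is a sampled solution with sampling time $T/\mu$ and the same slope bound. The quantities $\|\xi\|$, $\|\zeta\|$ and $x_{n+1}$ are divided by $\mu$, and $T\phi$ is divided by $\mu^2$.

Limits of rescaled solutions obey the *biased loop*
$$\dot x_i=x_{i+1}\ \ (i<n),\qquad\dot x_n=w-U(x-be_n),\qquad\dot w\in\delta-I(x-be_n), \tag{8}$$
with a measurable slope $|\delta(t)|\le\Delta$. For its solutions, $x_{n+1}$ denotes $\dot x_n$. The centered PID-like version is
$$\dot z=y,\qquad\dot y=a:=\omega-k_1\lfloor z\rceil^{1/3}-g_b(y),\qquad\dot\omega\in-k_3\lfloor z\rceil^0. \tag{9}$$

**Lemma 1 (Limit).** *Consider a sequence of sampled solutions with $T\to0$.*

*(a) Suppose that $\xi(0)$ is bounded and $T\phi(0)\to b\in\mathbb R$. Along a subsequence, $\phi-\phi(0)$ converges to some $\psi$, and $(\xi,x_{n+1})$ converges to a solution of (8) with $\delta=\dot\psi$. The convergence is locally uniform on $[0,\infty)$.*

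*(b) For solutions of (6) with $\zeta(0)$ bounded and $Td\to b\in[0,\infty]$, the same holds for $(\zeta,a)$ and (9).*

*Proof.* (a) The prediction is $X_k=P_k+x_{n+1,k}B$, where
$$B=(T^n,\dots,T),\qquad P_{i,k}=\sum_{j=i}^nT^{j-i}x_{j,k}-T^{n+1-i}\phi(t_k).$$
By (5), $x_{n+1,k}+U(P_k+x_{n+1,k}B)=v_{k+1}+\phi(t_k)$. Since $U$ is nondecreasing in each argument and grows at most linearly,
$$|x_{n+1,k}|\le|v_{k+1}+\phi(t_k)-U(P_k)|\le M(1+|\xi(t_k)|). \tag{10}$$
Here $M$ is uniform as long as $T$ and $T\phi(t_k)$ are bounded.

On bounded intervals, $T\phi\to b$ uniformly. Moreover, $|\dot w|\le\Delta+\sum_i\ell_i$. Hence (10), Gronwall's inequality and the Arzelà–Ascoli theorem give a subsequence along which $\xi$ and $\phi-\phi(0)$ converge. Then $X_k$ converges to $x-be_n$, and $x_{n+1}$ converges to $w-U(x-be_n)$.

Fix $t$. Near $t$ and late in the sequence, $X_k$ has the same sign as $x(t)-be_n$ in every nonzero component of the latter. The difference quotients of $w-\psi$ near $t$ thus lie in the interval $-I(x(t)-be_n)$, which proves the inclusion.

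(b) Monotonicity in (6) gives
$$|a_k|\le|\omega_{k+1}|+k_1|z_k+Ty_k|^{1/3}+k_2\sqrt{2|y_k|},$$
uniformly in $b$. This replaces (10), and the joint continuity of $g_b(y)$ identifies the limit. ∎

*Proof of Proposition 1.* We claim that some $R\ge1$ has the following property. If $\mu\ge R\lambda$ and $\|\xi(t_k)\|\le\mu$, then $\|\xi\|\le\mu/2$ at a later sample, and $\|\xi\|,|x_{n+1}|\le R\mu$ until then.

Otherwise, rescale counterexamples for $R=1,2,\dots$ by their $\mu$. They satisfy $T\le1/R$ and $|T\phi|\le1/R^2$, so a subsequence converges to a solution of (3). By (S), this solution has norm below $1/2$ at some positive time. Late members of the subsequence are therefore not counterexamples.

Applying the claim repeatedly, with $\mu$ replaced each time by $\max\{\mu/2,R\lambda\}$, gives $C=R^2$. ∎

## 5. Worst-case accuracy

Theorem 1 is proved in three steps. (i) Near its equilibrium, the biased loop contracts volume only at a bounded rate, and a small disturbance slope can reverse this contraction (Lemma 4). (ii) Hence a sampled solution that starts outside a small ball can be made to lie outside it again later (Lemma 5). (iii) Repetition gives a single disturbance for all time.

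Throughout, $b=1$ in (8), and $\xi^*=(0,w^*)$ with $w^*=U(-e_n)$.

### 5.1 The biased loop near its equilibrium

**Lemma 2 (Vanishing components).** *A bounded solution of (8) on $[0,\infty)$ with $x_i\equiv0$ for some $i\le n+1$ equals $\xi^*$.*

*Proof.* The output is a bounded polynomial, hence constant. So $x$ and $w=U(x-e_n)$ are constant, and $\dot w=0$ forces $x_1=0$ by (4). ∎

Let $Q$ be the closed Euclidean ball of radius $\eta$ about $\xi^*$, and $\Omega$ the open ball of radius $2\eta$. Choose $\eta$ so small that, on $\overline\Omega$, $x_n<1$ and the sum inside $U(x-e_n)$ is negative. Then $\partial_{x_n}U(x-e_n)$ is continuous there; let $\kappa-1\ge0$ be an upper bound for it. Decrease $\eta$ until $4\kappa\eta\le\Delta$.

Let $J$ be $[0,\Delta]$ or $[-\Delta,0]$, with midpoint $\delta_0$. On $\Omega$, the slope
$$\delta=\delta_0+\kappa(w-w^*) \tag{11}$$
lies in $J$. Let $\Sigma$ be the set where at least two of $x_1,\dots,x_n$ vanish. A solution of (8) is *regular* if it stays in $\Omega\setminus\Sigma$.

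**Lemma 3 (Uniqueness).** *Let $\delta$ be a prescribed function of time, or be given by (11). A regular solution is, on its interval, the only solution with its initial value.*

*Proof.* Local forward uniqueness suffices. For prescribed $\delta$, use $w-\int_0^t\delta$ in place of $w$, so that time enters only through a Lipschitz function.

Near a point where $x_1,\dots,x_{n-1}\ne0$, the right-hand side is single-valued and Lipschitz. At any other point of $\Omega\setminus\Sigma$, exactly one $x_i$ vanishes, with $i<n$, and $\dot x_i=x_{i+1}\ne0$. Every solution can then be parameterized by $x_i$. Time and the other states satisfy a differential equation in $x_i$ whose right-hand side is bounded, measurable and uniformly Lipschitz in the dependent variables. Its solution is unique. ∎

**Lemma 4 (Volume growth).** *Under (11), every nonempty open set $O\subset\Omega\setminus\Sigma$ contains the initial value of a regular solution that does not stay in $Q$.*

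*Proof.* Suppose that all regular solutions from $O$ stay in $Q$. Let $\Phi_t\xi$, $0\le t<t^+(\xi)$, be the maximal regular solution from $\xi\in O$. Its speed is at most a constant $M$. If $t^+<\infty$, it therefore converges to a point of $Q$, and by maximality this point lies in $\Sigma$.

Uniform limits of approximate solutions of (8), (11) are solutions (Filippov, 1988, §7). With Lemma 3, this has two consequences. First, $\Phi$ is continuous and $t^+$ is lower semicontinuous. Second, the flows $\Phi^m$ of the mollified vector fields satisfy $\Phi^m_t\xi\to\Phi_t\xi$ for $t<t^+(\xi)$.

The distributional divergence of the field is $\kappa-\partial_{x_n}U(x-e_n)\ge1$, and mollification preserves this bound. By Liouville's formula, the preimage of an open set $E\subset\Omega$ under $\Phi_t^m$ has volume at most $e^{-t}\operatorname{vol}E$. Fatou's lemma gives
$$\operatorname{vol}\{\xi\in O:\ t<t^+(\xi),\ \Phi_t\xi\in E\}\le e^{-t}\operatorname{vol}E. \tag{12}$$
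Taking $E=\Omega$ and $t\to\infty$ shows that $\{t^+=\infty\}$ is a null set.

The other points are handled by an avoidance argument as in Aizenman (1978). Since $\Sigma$ has codimension two, its $\varepsilon$-neighborhood $E$ in $\Omega$ has volume $O(\varepsilon^2)$. Fix $s>0$ and let $\varepsilon<Ms$. A solution with $s\le t^+<\infty$ spends at least the time $\varepsilon/M$ in $E$. Integrating (12) over $t$ yields
$$\frac{\varepsilon}{M}\operatorname{vol}\{s\le t^+<\infty\}=O(\varepsilon^2).$$
This set is thus null for every $s>0$. Hence $O$ is null, a contradiction. ∎

### 5.2 Escape of the sampled loop

**Lemma 5 (Escape).** *There is $\tau\ge1$ such that the following holds for both choices of $J$. If $T\le1/\tau$, $|T\phi(0)-1|\le1/\tau$ and $\xi(0)\notin Q$, then some disturbance with this initial value and with slope in $J$ gives $\xi(t_k)\notin Q$ at a sample $0<t_k\le\tau$.*

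*Proof.* Otherwise there are counterexamples with $\tau\to\infty$ and a common $J$. For each of them, all disturbances with slope in $J$ keep all samples in $(0,\tau]$ inside $Q$. By (10),
$$|\xi(T)-\xi(0)|=O(T)\,(1+|\xi(0)|).$$
As $\xi(T)\in Q$ and $\xi(0)\notin Q$, a subsequence of the initial states converges to a point of $\partial Q$.

*A smooth point is reached.* Apply the constant slope $\delta_0$. By Lemma 1, a further subsequence converges to a solution of (8) that starts on $\partial Q$ and stays in $Q$. By Lemma 2, $x_n\ne0$ on some time interval. By Rolle's theorem, each of $x_1,\dots,x_n$ has finitely many zeros there. At some time $t'$, the solution is thus at a point $\xi'$ with $x_1,\dots,x_n\ne0$.

*Regular solutions from $\xi'$ stay in $Q$.* Take such a solution with any measurable slope $\delta(t)\in J$. For the same subsequence of initial data, apply the slope $\delta_0$ until $t'$ and $\delta(t-t')$ afterwards. By causality, every limit passes through $\xi'$ at $t'$. By Lemma 3, it then follows the given regular solution, which therefore lies in $Q$.

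*They reach an open set.* Near $\xi'$, $U(x-e_n)$ is smooth and $I(x-e_n)$ is constant. Take the solution from $\xi'$ with slope $\delta_0$ on a short interval $[0,s]$, and add $\sum_{j=1}^{n+1}p_jt^{n+j}$ to its output. Define
$$x_i=x_1^{(i-1)},\qquad w=x_1^{(n)}+U(x-e_n),\qquad\delta=\dot w+I(x-e_n).$$
For small $p\in\mathbb R^{n+1}$, this is a regular solution from $\xi'$ with slope in $J$. By Hermite interpolation, $p\mapsto(x_1,\dots,x_1^{(n)})(s)$ is an affine bijection. The end points therefore fill an open set $O\subset\Omega\setminus\Sigma$.

By concatenation, all regular solutions from $O$ under (11) stay in $Q$. This contradicts Lemma 4. ∎

*Proof of Theorem 1.* Rescale by $\lambda$, so that $Td=1$, $T\le\rho^{-1/2}$ and $\|\xi(0)\|\ge\rho$. For large $\rho$,
$$\xi(0)\notin Q,\qquad T\le1/\tau,\qquad T\Delta\tau\le1/\tau,\qquad\Delta\tau\le\rho.$$

Apply Lemma 5 repeatedly, each time from the sample it last provided. Use $J=[0,\Delta]$ if $\phi\le d$ at that sample, and $J=[-\Delta,0]$ otherwise. By induction, $|\phi-d|\le\Delta\tau$, so $|T\phi-1|\le1/\tau$ and the lemma remains applicable. Each stage lasts at least $T$. This defines a disturbance on $[0,\infty)$ for which infinitely many samples lie outside $Q$. Since $|T\phi|\le2$, Proposition 1 gives the upper bounds.

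Suppose that the lower bounds fail for every pair $(c,\rho)=(1/j,j)$. Then there are solutions as just constructed, with $T\to0$ and $\limsup_k|x_{i,k}|\to0$ for one fixed $i$. Restart each at a sufficiently late sample outside $Q$. By Proposition 1 and Lemma 1, a subsequence converges to a bounded solution of (8) with $x_i\equiv0$ and $|\xi(0)-\xi^*|\ge\eta$. This contradicts Lemma 2. ∎

## 6. Oscillation under a constant load

Theorem 2 is also proved in three steps. (i) A funnel of nonoscillating motions cannot be entered from outside, whatever the bias (Lemma 6). (ii) Without damping, every nonzero solution starting outside the funnel is unbounded (Lemma 7). (iii) The sampled loop inherits the first property at all scales well above $T$, and the second at those that are also well below $\sqrt{Td}$ (Lemma 8).

### 6.1 A funnel that cannot be entered

For $zy<0$ and with $a$ from (9), define
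$$\Psi=za+\frac{k_1}4|z|^{4/3}-\frac{y^2}2-\frac{k_3z^2}{2|y|}.$$
Let
$$N_b=\{zy<0,\ \Psi>0\},\qquad N_b^+=\{zy<0,\ \Psi\ge0\}\cup\{z=y=0\}.$$
Rescaling by $\mu$ maps $N_b$ onto $N_{b/\mu^2}$.

As conditions on $(b,\zeta)\in[0,\infty]\times\mathbb R^3$, membership in $N_b$ is open and membership in $N_b^+$ is closed. For the latter, note that along a convergent sequence with $\Psi\ge0$, $z\to0$ if and only if $y\to0$.

The inequality of arithmetic and geometric means gives
$$\frac{y^2}2+2\cdot\frac{k_3z^2}{4|y|}\ge3\Big(\frac{k_3^2}{32}\Big)^{1/3}|z|^{4/3}.$$
Condition (7) says exactly that the coefficient on the right exceeds $k_1/4$. Hence
$$zy<0,\ \Psi\ge0\quad\Longrightarrow\quad za>0. \tag{13}$$
This is the only use of (7).

We also need an energy function and its derivative along (9):
$$H=\tfrac12y^2+\tfrac34k_1|z|^{4/3}-z\omega,\qquad\dot H=k_3|z|-y\,g_b(y). \tag{14}$$

**Lemma 6 (No entry).** *Let $b\in[0,\infty]$. If a solution of (9) has $\zeta(t')\in N_b^+\setminus\{0\}$ for some $t'>0$, then $\zeta(0)\in N_b$.*

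*Proof.* On an interval just before $t'$, we have $zy<0$ and $za>0$. If $z(t')\neq0$, this follows from (13). Otherwise it follows from $z(t')=y(t')=0$ and $a(t')=\omega(t')\ne0$, and then $\Psi\to0$ as $t\uparrow t'$. In both cases, $\Psi$ has a nonnegative limit at $t'$.

By symmetry, assume $z>0$, $y<0$ and $a>0$, and let $(t'',t')$ be the maximal interval with these signs. On it,
$$\Psi=-H-z\,g_b(y)+\frac{k_3z^2}{2y}.$$
The function $g_b(y(t))$ is continuous and nondecreasing there. By (14),
$$\mathrm d\Psi=-z\,\mathrm dg_b(y)-\frac{k_3z^2a}{2y^2}\,\mathrm dt,$$
so $\Psi$ decreases strictly. So do $z$ and $|y|$. At $t''$, therefore, $z>0$, $y<0$ and $\Psi>0$, and (13) gives $a>0$. Maximality forces $t''=0$. ∎

**Lemma 7 (Undamped motion).** *For $b=\infty$, a solution of (9) on $[0,\infty)$ with $\zeta(0)\notin N_\infty\cup\{0\}$ never vanishes and is unbounded.*

*Proof.* Let $t'\le\infty$ be the first zero of $\zeta$. Suppose that $t'$ is finite or that the solution is bounded.

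Then $H\to0$ as $t\uparrow t'$. This is clear for finite $t'$. Otherwise (14) shows that $|z|$ is integrable, and Barbalat's lemma gives $z\to0$ and then $y\to0$.

Before $t'$, $z$ cannot vanish on an interval, since $\zeta$ would vanish too. Hence
$$H(t)=-k_3\int_t^{t'}|z|<0\qquad(0\le t<t'). \tag{15}$$
As $H\ge0$ wherever $z=0$, the function $z$ keeps its sign, say $z>0$. Then $\dot\omega=-k_3$, so $t'$ is finite, and $\omega=k_3s$ with $s=t'-t$.

In the variable $s$, we have $z_{ss}=k_3s-k_1z^{1/3}$ with zero initial data. Thus $0<z\le k_3s^3/6$ and $z_s=O(s^2)$. As a function of $\theta=\ln s$, the quotient $q=z/s^3$ is therefore bounded together with $q'$, and
$$q''+5q'+6q+k_1q^{1/3}=k_3.$$
The function $G=\frac12q'^2+3q^2+\frac34k_1q^{4/3}-k_3q$ is bounded and satisfies $G'=-5q'^2$. Barbalat's lemma gives $q'\to0$ and then $q''\to0$ as $\theta\to-\infty$. So $q$ tends to the root $q_*>0$ of $6q+k_1q^{1/3}=k_3$.

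The point $(q_*,0)$ is the unique minimizer of $G$, and $G$ is nonincreasing in $\theta$. Hence $q\equiv q_*$, that is, $z=q_*s^3$ and $y=-3q_*s^2$. By (15),
$$\Psi=-H-\frac{k_3z^2}{2|y|}=k_3q_*s^4\Big(\frac14-\frac16\Big)>0.$$
Thus $\zeta(0)\in N_\infty$, a contradiction. ∎

### 6.2 Growth and persistence in the sampled loop

**Lemma 8 (Sampled growth).** *There is $\varepsilon\in(0,1)$ such that the following holds for all $T,d>0$. If a solution of (6) has $\zeta_k\notin N_{Td}$ and $\mu:=\|\zeta_k\|\ge T/\varepsilon$, then there is $k'>k$ with*

1. *$\zeta_{k'}\notin N_{Td}$ and $\|\zeta_{k'}\|\ge\mu/2$;*
2. *$\|\zeta_j\|\ge\varepsilon\mu$ for $k\le j\le k'$;*
3. *$\|\zeta_{k'}\|\ge2\mu$ if $\mu\le\varepsilon\sqrt{Td}$.*

*Proof.* Take counterexamples with $\varepsilon\to0$ and rescale each by its $\mu$ at $t_k$. Along a subsequence, $Td/\mu^2\to b\in[0,\infty]$, and Lemma 1(b) gives a limit solution of (9) with $\|\zeta(0)\|=1$. By openness, $\zeta(0)\notin N_b$.

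If $b<\infty$, the premise of item 3 is eventually false. In this case, choose $t'>0$ with $\|\zeta\|>1/2$ on $[0,t']$. If $b=\infty$, use Lemma 7 to choose $t'>0$ with $\|\zeta(t')\|>2$.

In both cases, $\|\zeta\|$ has a positive minimum on $[0,t']$, and $\zeta(t')\notin N_b^+$ by Lemma 6. By closedness and uniform convergence, the first sample after $t'$ satisfies all three items for late members of the sequence. This is a contradiction. ∎

*Proof of Theorem 2.* Put $\lambda=\sqrt{Td}$ and take $\rho\ge4\varepsilon^{-4}$, so that $\varepsilon\lambda/2\ge T/\varepsilon$. The initial state is outside $N_{Td}$ and has norm at least $T/\varepsilon$. Successive applications of Lemma 8 give samples whose norms satisfy
$$\mu_{m+1}\ge\min\{2\mu_m,\ \varepsilon\lambda/2\}\ge T/\varepsilon.$$
The lemma thus applies indefinitely, and eventually $\mu_m\ge\varepsilon\lambda/2$. With item 2 and Proposition 1, all late samples satisfy
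$$\varepsilon^2\lambda/2\le\|\zeta_k\|\le C'\lambda \tag{16}$$
for a constant $C'$. Proposition 1 also gives the upper bounds of the theorem.

Suppose that the remaining assertion fails for every pair $(c,\rho)=(1/j,j)$. For each $j$, take an offending interval so late that (16) holds, and rescale by $\lambda$ at its first sample. Then $Td=1$, and $x_1-z=T\to0$. A subsequence converges to a bounded solution of (9) with $b=1$ that never vanishes, and for which one of $z,y,a$ is everywhere nonnegative or everywhere nonpositive.

A monotone function eventually has one sign. Since $\dot z=y$ and $\dot y=a$, the function $z$ is therefore eventually nonnegative or eventually nonpositive. Its zeros are isolated, because at an accumulation point $z=y=a=0$, and hence $\zeta=0$. So $\dot\omega$ eventually equals one of the constants $\pm k_3$ almost everywhere. This contradicts boundedness. ∎

## 7. Role of the prediction and size of the threshold

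*Compensated prediction.* The loss of accuracy is caused by the uncompensated load in the prediction. For relative degree one, Seeber and Andritsch (2025) subtract the integral state there. In the same spirit, replace the first equation of (5) by
$$X_{n,k}=x_{n,k}+T(u_k-v_k).$$
The argument for (10) now bounds $|u_k-v_k|$ by $M(1+|x_k|)$, and $x_{n+1,k}=u_k-v_k+w(t_k)$. Lemma 1(a) therefore holds with $b=0$ and no condition on $\phi(0)$. The proof of Proposition 1 then gives $x_i=O(T^{r_i})$ under (S), without an amplitude bound on $\phi$. This restores the orders, but it does not establish the finite-step rejection achieved by Zapf et al. (2026a).

*Size of the threshold.* The constants $c$ and $\rho$ come from compactness and are not computed. The following harmonic-balance estimate is only a heuristic.

For an oscillation of amplitude $A$, the cube root and the relay have the equivalent gains $K_1\approx1.16\,k_1A^{-2/3}$ and $K_3=4k_3/(\pi A)$. The prediction and the hold give a net lead of $T/2$. The balance equation
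$$\frac{k_2}{2\sqrt{Td}}+\frac{TK_1}2=\frac{K_3}{K_1}$$
is solvable for $d/T\gtrsim0.93\,k_1^6k_2^2/k_3^4$, which is about $7000$ for design A. The runs of Zapf et al. (2026a) with this design have $|\phi|/T\le275$, so the settling observed there is compatible with Theorem 2.

## 8. Conclusions

For the controllers (2), the offset equilibrium does not determine the accuracy of the implicit implementation with nominal prediction. At every relative degree $n\ge2$ and for all robustly stabilizing gains, the worst-case accuracy orders under load are exactly half the homogeneity weights. For stabilizing PID-like gains with $k_1^3<54k_3^2$ and large $d/T$, a constant load sustains an oscillation of this size alongside a locally stable equilibrium. As $T\to0$, this oscillation is arbitrarily larger than the error of the explicit discretization. Whether a constant load suffices without (7), or for $n\ge3$, remains open.

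## References

Acary, V., Brogliato, B., 2010. Implicit Euler numerical scheme and chattering-free implementation of sliding mode systems. *Systems & Control Letters* 59, 284–293.

Aizenman, M., 1978. A sufficient condition for the avoidance of sets by measure preserving flows in $\mathbb R^n$. *Duke Mathematical Journal* 45, 809–813.

Anosov, D.V., 1959. On stability of equilibrium states of relay systems. *Avtomatika i Telemekhanika* 20, 135–149.

Brogliato, B., Polyakov, A., Efimov, D., 2020. The implicit discretization of the supertwisting sliding-mode control algorithm. *IEEE Transactions on Automatic Control* 65, 3707–3713.

Filippov, A.F., 1988. *Differential Equations with Discontinuous Righthand Sides.* Kluwer, Dordrecht.

Levant, A., 2005. Homogeneity approach to high-order sliding mode design. *Automatica* 41, 823–830.

Mercado-Uribe, A., Moreno, J.A., 2020. Discontinuous integral action for arbitrary relative degree in sliding-mode control. *Automatica* 118, 109018.

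Pérez-Ventura, U., Mendoza-Avila, J., Fridman, L., 2021. Design of a proportional integral derivative-like continuous sliding mode controller. *International Journal of Robust and Nonlinear Control* 31, 3439–3454.

Seeber, R., 2024. Proper implicit discretization of arbitrary-order robust exact differentiators. arXiv:2404.02770.

Seeber, R., Andritsch, B., 2025. Proper implicit discretization of the super-twisting controller—without and with actuator saturation. *Automatica* 173, 112027.

Torres-González, V., Sanchez, T., Fridman, L., Moreno, J.A., 2017. Design of continuous twisting algorithm. *Automatica* 80, 119–126.

Zapf, M., Andritsch, B., Koch, S., Fridman, L., Horn, M., 2025. Implicit discretization of a PID-like sliding-mode controller for double integrator systems. *64th IEEE Conference on Decision and Control*, 7939–7944.

Zapf, M., Andritsch, B., Fridman, L., Horn, M., 2026a. Implicit discretization of PID-like sliding-mode control with third-order output accuracy. arXiv:2611.17863.
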